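# THE PRICE OF MALICIOUS CLIENTS IN DIFFERENTIALLY PRIVATE PRINCIPAL COMPONENT ANALYSIS FOR VERTICALLY PARTITIONED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much accuracy differentially private principal component analysis (PCA) on vertically partitioned data must lose when some clients submit arbitrary columns. With semi-honest clients, the SPCA protocol comes with a rank-$k$ error bound of $O(\sigma k\sqrt n)$, where $n$ is the number of attributes and $\sigma=\sqrt{\log(1/\delta)}/\epsilon$. Its analysis needs a norm bound on whole records, which a malicious client can break. We ask for one private release, made without knowing who is honest, from which the principal subspace of the honest columns can be decoded once the honest set is named. For $k\le n/4$, sufficiently many records, $\epsilon\le1$ and $e^{-n/130}\le\delta\le\min(\epsilon^2,10^{-5})$, we prove that the minimax expected error against $t$ malicious clients is

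$$\Theta\big(\sigma\sqrt{nk(k+\tau)}\big),$$

where $\tau$ is the largest number of columns held by $t$ clients, counting at most $k$ per client. Thus the semi-honest rate survives exactly when $\tau=O(k)$. The lower bound holds even with a trusted curator. The matching mechanism, which we analyze as an ideal secure computation over the reals, rescales the clients by a private form of Nash bargaining. It is private on every input and does not need to know $t$.

## 1 INTRODUCTION

In vertical federated learning (VFL), several clients hold different attributes of the same individuals. Secure multiparty computation (MPC) lets them compute on the joined records, and differential privacy (DP) limits what the output reveals. The paper *Differentially Private Principal Component Analysis for Vertically Partitioned Data*, cited here as [SPCA], combines the two. Its protocol releases a noisy covariance matrix. The stated rank-$k$ error is $O(k\sqrt{n\log(1/\delta)}/\epsilon)$, which equals the centralized rate of Dwork et al. (2014) and does not depend on the number $N$ of clients. That work assumes semi-honest clients and leaves malicious clients open.

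Actively secure MPC does not settle the malicious case, because a client remains free to choose her input. The noise in SPCA is calibrated to the promise that each whole record has norm at most one. With horizontally partitioned data, a record that breaks this promise has a single owner and can be rejected. With vertically partitioned data, the norm is a sum over all clients. Every client's part of a record can look legitimate while the whole is too long, and rejecting the record discards the honest attributes too.

In this paper, we study the resulting statistical problem. Malicious clients can always spoil their own rows and columns of the released covariance matrix. We ask how well the block of the honest clients can be protected.

**Related works.** Without malicious clients, Dwork et al. (2014) show that error of order $k\sqrt n$ is optimal up to logarithmic factors at constant $\epsilon$. Chakraborty et al. (2025) and Zare Moayedi et al. (2026) give minimax rates for correlation and covariance estimation on vertically split data. Their two parties hold genuine data and privatize their own messages, so the difficulty there is the absence of MPC.

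Input validation (Corrigan-Gibbs & Boneh, 2017), manipulation attacks on local DP (Cheu et al., 2021), and private robust estimation (Kothari et al., 2022; Liu et al., 2022) concern corrupted records. In our setting, part of every record may be corrupted. Dong et al. (2022) privately choose a single clipping radius for covariance release. Pichapati et al. (2019) and Aumüller et al. (2024) rescale coordinates by their variances to reduce the total error of a mean. These methods do not aim at accuracy on an unknown subset of the columns. We know of no earlier bound, upper or lower, for the problem studied here.

**Our contribution.** *How many malicious clients can vertical PCA tolerate at the centralized error rate, and what does each further one cost?* We answer both questions up to absolute constants, for every partition of the columns. Let client $q$ hold $n_q$ columns, and put $\kappa(T)=\sum_{q\in T}\min(n_q,k)$.

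- We construct a mechanism, NashPCA, that is private on all inputs. If the malicious set is $T$, its expected error on the honest columns is $O(\sigma\sqrt{nk(k+\kappa(T))})$, for any number of records. It receives no information about $T$ (Theorems 1 and 2).
- For $k\le n/4$, sufficiently many records, and the privacy ranges of Section 5, no mechanism has a better worst-case rate. This holds even if it knows a bound on $|T|$ and protects only the honest attributes (Theorem 3).

For example, suppose that each client holds one column, as in the experiments of [SPCA]. In the regime of Theorem 3, $t$ malicious clients multiply the optimal error by $\Theta(\sqrt{1+t/k})$. Up to $k$ of them cost only a constant factor, whereas the natural repair of SPCA multiplies its noise by order $\sqrt{1+t}$. A constant fraction of them costs $\Theta(\sqrt{N/k})$, so the semi-honest guarantee cannot be extended to a malicious minority in general.

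## 2 PRELIMINARIES

### 2.1 Principal Component Analysis (PCA)

For a data matrix $A$ and a rank-$k$ orthogonal projection $\hat P$, the error is the lost variance

$$err(A,\hat P)=\max_P\operatorname{tr}(PA^TA)-\operatorname{tr}(\hat PA^TA),$$

where $P$ ranges over rank-$k$ orthogonal projections. This is the measure used in [SPCA]. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Logarithms are natural, and $y_+=\max(y,0)$.

### 2.2 Differential Privacy (DP)

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and events $O$. It is $\rho$-zCDP if the Rényi divergences of neighbors satisfy $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\alpha\rho$ for all $\alpha>1$.

**Lemma 1** (Bun & Steinke, 2016). *The zCDP parameters add under adaptive composition and are preserved by post-processing. An $(\epsilon,0)$-DP mechanism is $\epsilon^2/2$-zCDP. Adding independent $\mathcal N(0,v)$ noise to each coordinate of a function with $\mathcal L_2$ sensitivity $\Delta$ is $\Delta^2/(2v)$-zCDP. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

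**Lemma 2** (Gopi et al., 2022, Corollary 4.3). *Let $U,U'$ be $1$-strongly convex functions on a convex subset of $\mathbb R^N$, with $U-U'$ $L$-Lipschitz. The distributions with densities proportional to $e^{-U}$ and $e^{-U'}$ have order-$\alpha$ Rényi divergence at most $\alpha L^2/2$.*

### 2.3 Secure Multiparty Computation (MPC)

We work in the ideal model. Each client hands her columns to a functionality, which evaluates $\mathcal M$ in exact real arithmetic and gives the result to the server. Malicious clients choose their inputs jointly, without seeing the honest inputs. For finite-precision functionalities, the actively secure BGW protocol realizes this model when fewer than $N/3$ clients are malicious (Ben-Or et al., 1988).

## 3 PROBLEM DEFINITION AND CHALLENGES

### 3.1 Principal Component Analysis with Malicious Clients

Client $q\in[N]$ holds $n_q\ge1$ columns, with $\sum_qn_q=n$. The malicious set $T$ is fixed before the execution, and $H=[N]\setminus T$. Let $D\in\mathbb R^{m\times n}$ be the submitted matrix. We write $x_i$ for its $i$-th row, $x_{iq}$ for client $q$'s part of that row, and $D_H$ for the submatrix held by $H$.

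**Definition 1.** *The pair $(D,H)$ is admissible if $D_H$ has at least $k$ columns and each of its rows has norm at most $1$.*

A solution consists of a mechanism and a decoder. The mechanism sees only $D$ and releases $Y=\mathcal M(D)$. The decoder maps $(Y,H)$ to a rank-$k$ projection $\hat P(Y,H)$ on the columns of $H$. Its error on an admissible pair is $\mathbb E\,err(D_H,\hat P(Y,H))$.

This models a release that is published once, to users who may trust different clients or who learn about cheating later. Some knowledge of $H$ is needed at decoding time even without privacy. If two clients submit the same column of $\pm1$ entries, either could be the honest one, and any unit vector in $\mathbb R^2$ misses at least half the variance of one of the two columns.

The size of a coalition is measured by

$$\kappa_q=\min(n_q,k),\qquad\kappa(T)=\sum_{q\in T}\kappa_q,\qquad\tau_t=\max_{|T|\le t}\kappa(T).$$

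### 3.2 Privacy Requirements

We prove the upper bound under a strong requirement and the lower bound under a weak one.

**Definition 2** (privacy on all inputs). *The DP condition holds for any two real matrices related by adding, removing or replacing a row.*

**Definition 3** (privacy of honest attributes against $t$ clients). *The DP condition holds whenever $(D,H)$ and $(D',H)$ are admissible for some $H$ with $|H|\ge N-t$, and $D,D'$ differ in one row and only in columns of $H$.*

Definition 2 includes the neighboring relations that [SPCA] uses for server-observed and client-observed DP. In the ideal model, a coalition observes only its own inputs and coins, and at most $Y$. Definition 2 therefore protects the attributes held outside any coalition, whether or not the server joins it.

### 3.3 Baseline Solutions and Challenges

**No validation.** If the input is not checked, a client can submit a column whose only nonzero entry is a large number $K$ in row $i$. The release then contains $K$ times the honest part of $x_i$, plus noise that does not grow with $K$.

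**Joint clipping.** Scaling long rows to norm one restores privacy, but lets the adversary reweight the records. Suppose that $55\%$ of the honest rows equal $(1,0)$ and the rest equal $(0,1)$. A malicious column that equals $1$ on the first group halves that group's weight. The top honest direction flips, and the error is $0.1m$.

**Local checks and more noise.** One can enforce $\|x_{iq}\|\le1$ for each client. Under Definition 3, the Frobenius sensitivity of $D^TD$ is then at most $\sqrt{2+8t}$, and Gaussian noise gives error $O(\sigma k\sqrt{n(1+t)})$. Here $t$ must be fixed in advance. Its cost is paid even if nobody cheats, and the privacy guarantee is lost if more than $t$ clients do.

Our mechanism removes these two drawbacks. With one column per client, it also improves this bound by a factor of order $\sqrt{\min(k,t)}$. When every client holds at least $k$ columns, Theorem 3 shows that the baseline's worst-case rate is optimal.

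## 4 OUR SOLUTION AND ANALYSIS

**Idea.** Let $a_{iq}=\|x_{iq}\|^2$. We multiply client $q$'s columns by a factor $r_q\le1$ so that the rows become short, add noise to the covariance, and undo the scaling. The noise in client $q$'s rows and columns grows by $1/r_q$. Hence the honest clients must not be shrunk much, although we cannot identify them.

Ignore privacy for a moment. Choose $p_q=r_q^2\le1$ to maximize $\sum_q\log p_q$ subject to $\sum_qa_{iq}p_q\le1$ for every row. This is the Nash bargaining solution, also known as proportional fairness (Nash, 1950; Kelly, 1997). The indicator vector of $H$ satisfies the constraints, so first-order optimality gives $\sum_{q\in H}1/p_q\le N$. Equivalently,

$$\sum_{q\in H}\big(r_q^{-2}-1\big)\le|T|.$$

Each malicious client thus causes at most one unit of inflation in total over all honest clients.

**Private bargaining.** The factors depend on the data and must be chosen privately. The norm of a scaled row is convex and $1$-Lipschitz in $r$, however many clients cheat. We therefore sample $r$ by the regularized exponential mechanism of Gopi et al. (2022), with a weighted Nash product in the base measure. Integration by parts then replaces first-order optimality. Fain et al. (2016) have used the exponential mechanism for a related fair allocation problem in participatory budgeting.

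**The algorithm.** The weights in the Nash product depend on the size of the attack, which we first estimate by the exponential mechanism (McSherry & Talwar, 2007). This step is similar in spirit to the private selection of an outlier rate in Kothari et al. (2022). For an integer $s$, define

$$\Lambda(s)=\min\Big\{\sum_ie_i\;:\;e\in[0,1]^m,\ z\in[0,1]^N,\ \sum_q\kappa_qz_q\le s,\ \ \sum_qa_{iq}(1-z_q-e_i)_+\le1\ \ \forall i\Big\}.$$

This is a linear program. It relaxes the number of rows that remain too long after clients of total weight $s$ are removed.

---

**Algorithm 1:** NashPCA

**Input:** Submitted matrix $D$; rank $k$; noise parameter $\sigma>0$.

1. Replace each part $x_{iq}$ of norm greater than $1$ by zero. Set $a_{iq}=\|x_{iq}\|^2$.
2. Sample $s\in\{k,\dots,n\}$ with probability proportional to $e^{-Q(s)}$, where $Q(s)=\Lambda(s)/\sigma+\sqrt{ns}$.
3. Set $c_q=8\kappa_q\sqrt{n/s}+8n_q\sqrt{s/n}$ and $R_i(r)=(\sum_qa_{iq}r_q^2)^{1/2}$. Sample $r\in(0,1]^N$ with density proportional to $e^{-U(r)}$, where
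$$U(r)=\frac{\|r\|^2}{2}-\sum_qc_q\log r_q+\frac1\sigma\sum_i\big(R_i(r)-2\big)_+.$$
4. Let $\mathcal B=\{i:R_i(r)>2\}$. Let $S$ be the $n\times n$ diagonal matrix with entry $1/r_q$ on the columns of client $q$. Sample an $n\times n$ matrix $G$ of independent standard Gaussians.

**Output:** $Y=\sum_{i\notin\mathcal B}x_ix_i^T+2\sigma S(G+G^T)S$.

**Decoder:** $\hat P(Y,H)$ projects onto the top $k$ eigenvectors of the principal submatrix $Y_H$ indexed by the columns of $H$.

---

**Overheads.** NashPCA solves at most $n$ linear programs and draws one sample from a strongly log-concave distribution. Inside MPC, this is much heavier than the degree-two computation of SPCA. Our results concern accuracy, and we do not analyze a finite-precision implementation.

### 4.1 Analysis

**Theorem 1.** *Algorithm 1 is $5/\sigma^2$-zCDP on all inputs. In particular, for $\epsilon\le1$ and $\delta\le1/e$, it is $(\epsilon,\delta)$-DP on all inputs when $\sigma=7\sqrt{\log(1/\delta)}/\epsilon$.*

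**Theorem 2.** *For every admissible pair $(D,H)$, with $T=[N]\setminus H$, Algorithm 1 satisfies*

$$\mathbb E\,err\big(D_H,\hat P(Y,H)\big)\le1000\,\sigma\sqrt{nk\,(k+\kappa(T))}.$$

The proofs are in Appendices A.1 and A.2. The bound has no logarithmic loss and does not depend on $m$. For $T=\emptyset$, it is the rate stated for SPCA. We have not optimized the constants.

## 5 LOWER BOUND

We consider two privacy regimes, each with its own noise level $\sigma_*$.

- **(a)** $\rho$-zCDP with $\rho\le1/36$. Here $\sigma_*=1/\sqrt\rho$.
- **(b)** $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $e^{-n/130}\le\delta\le\min(\epsilon^2,10^{-5})$. Here $\sigma_*=\sqrt{\log(1/\delta)}/\epsilon$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix any partition of the columns, $1\le k\le n/4$, $0\le t<N$, and $m\ge\sigma_*n^2(1+\tau_t/k)$. Suppose that $\mathcal M$ satisfies Definition 3 in regime (a) or (b). Then for every decoder there is an admissible pair $(D,H)$, with $m$ rows and $|H|\ge N-t$, such that*

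$$\mathbb E\,err\big(D_H,\hat P(\mathcal M(D),H)\big)\ge c_0\,\sigma_*\sqrt{nk\,(k+\tau_t)}.$$

**Idea.** We form $g\approx1+\tau_t/k$ teams of clients. One team is honest, and the submitted matrix does not reveal which. The teams' columns follow the rows of a Hadamard matrix, so each team's PCA problem asks for a different orthogonal combination of the same secret signs. A release that serves all $g$ possibilities would reveal the signs.

This adapts reconstruction attacks (Dwork & Yekhanin, 2008; Kasiviswanathan et al., 2010) to the PCA loss. The factor $\sqrt{\log(1/\delta)}$ comes from repeating records and applying group privacy, as in Steinke & Ullman (2016), together with a packing-type bound (Hardt & Talwar, 2010). The proof is in Appendix A.3.

In the hard instances, the malicious clients submit fixed columns that pass every local norm check, and otherwise behave correctly. Taking $\mathcal M(D)$ to be the server's view, the theorem therefore also applies to any interactive protocol in which that view satisfies Definition 3.

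Theorems 1–3, with $\sigma=\sqrt5\,\sigma_*$ in regime (a) and $\sigma=7\sigma_*$ in regime (b), give the minimax rate.

**Corollary 1.** *Under the parameter conditions of Theorem 3, the minimax expected error against $t$ malicious clients is $\Theta(\sigma_*\sqrt{nk(k+\tau_t)})$, under either Definition 2 or Definition 3. If every client holds $n/N$ columns, this equals*

$$\Theta\Big(\sigma_*k\sqrt n\cdot\sqrt{1+t\min\{1,\ n/(Nk)\}}\Big).$$

## 6 CONCLUSION

A norm bound shared among the clients makes malicious behavior statistically costly in vertical PCA, even with perfect cryptography. In the regime of Theorem 3, the cost is a factor $\Theta(\sqrt{1+\tau_t/k})$, and a single mechanism attains it for all $t$. Two questions remain. One is the rate when there are fewer records than Theorem 3 requires. The other is whether the optimal rate can be reached at an MPC cost close to that of SPCA.

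## REFERENCES

[SPCA] *Differentially private principal component analysis for vertically partitioned data.* Manuscript.

M. Aumüller, C. J. Lebeda, B. Nelson, R. Pagh. PLAN: Variance-aware private mean estimation. PoPETs, 2024.

M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.

M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

A. Chakraborty, A. Auddy, T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. NeurIPS, 2025.

A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P, 2021.

H. Corrigan-Gibbs, D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. NSDI, 2017.

W. Dong, Y. Liang, K. Yi. Differentially private covariance revisited. NeurIPS, 2022.

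C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. STOC, 2014.

C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.

B. Fain, A. Goel, K. Munagala. The core of the participatory budgeting problem. WINE, 2016.

S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022. Numbering follows arXiv:2203.00263.

N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. STOC, 2010.

F. Kelly. Charging and rate control for elastic traffic. European Transactions on Telecommunications, 1997.

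P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT, 2022.

X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT, 2022.

F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

J. Nash. The bargaining problem. Econometrica, 1950.

V. Pichapati, A. T. Suresh, F. X. Yu, S. J. Reddi, S. Kumar. AdaCliP: Adaptive clipping for private SGD. arXiv preprint, 2019.

T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.

R. Zare Moayedi, M. H. Yassaee, P. Halvachi, A. Najafi. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.

# A APPENDIX

## A.1 Privacy of NashPCA

*Proof of Theorem 1.* A zero row does not affect the output distribution, so it suffices to treat the replacement of one row, say row $i$. After Step 1, all $a_{iq}$ lie in $[0,1]$.

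*Step 2.* A feasible point of the linear program for one input becomes feasible for the other when $e_i$ is set to $1$. Hence $\Lambda(s)$ changes by at most $1$, and $Q(s)$ by at most $1/\sigma$. The probability of each $s$ changes by a factor of at most $e^{2/\sigma}$. This step is therefore $2/\sigma^2$-zCDP.

*Step 3.* Fix $s$. Each row norm $R_{i'}$ is a seminorm in $r$ bounded by $\|r\|$, so $(R_{i'}-2)_+$ is convex and $1$-Lipschitz. Thus $U$ is $1$-strongly convex, and replacing a row changes it by a $2/\sigma$-Lipschitz function. By Lemma 2, this step is $2/\sigma^2$-zCDP.

*Step 4.* Fix $r$, and let $y_i=S^{-1}x_i$, so that $\|y_i\|=R_i(r)$. The output is a post-processing of

$$\sum_{i:\,\|y_i\|\le2}y_iy_i^T+4\sigma G.$$

For $\|y\|,\|y'\|\le2$, we have $\|yy^T-y'y'^T\|_F^2\le\|y\|^4+\|y'\|^4\le32$. A discarded row corresponds to $y=0$. This step is therefore $1/\sigma^2$-zCDP.

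Composition gives $\rho=5/\sigma^2$. For the stated $\sigma$, we have $\rho\le\epsilon^2/(9\log(1/\delta))$, so $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/9+2\epsilon/3\le\epsilon$. $\square$

## A.2 Detailed Analysis for NashPCA

Fix an admissible pair $(D,H)$. Step 1 does not change $D_H$. In Lemmas 3–5 we condition on $s$ and write $Q=Q(s)$. Since $k\le s\le n$, we have $c_q\ge8\sqrt{n/s}\ge8$. Define

$$u_q=r_q^{-2},\qquad\ell_q=\frac1\sigma\sum_{i\in\mathcal B}\frac{a_{iq}}{R_i(r)}.$$

**Lemma 3** (stationarity). *For every client $q$,*

$$\mathbb E[r_q^2\ell_q]\le c_q+1,\tag{1}$$

$$c_q\,\mathbb E(u_q-2)_+\le4\,\mathbb E\ell_q+32/c_q.\tag{2}$$

*Proof.* Fix the other coordinates of $r$. As a function of $r_q\in[0,1]$, the density is $r_q^{c_q}$ times a Lipschitz function. For almost every $r_q$,

$$\partial_qU=r_q-c_q/r_q+r_q\ell_q.$$

Let $\varphi(y)$ be either $y$ or $(1-y^2)^2/y$. Since $c_q\ge8$, the function $\varphi(r_q)e^{-U}$ is absolutely continuous on $[0,1]$ and vanishes at $0$. Integrating its derivative over $r_q$, and then over the other coordinates, gives

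$$\mathbb E\big[\varphi'(r_q)-\varphi(r_q)\,\partial_qU\big]\ge0,$$

with equality if $\varphi(1)=0$.

For $\varphi(y)=y$, this reads $\mathbb E[1-r_q^2+c_q-r_q^2\ell_q]\ge0$, which implies Eq. 1.

For the second choice, write $w=1-r_q^2\in[0,1]$. Then $\varphi'(r_q)=-4w-u_qw^2$ and $\varphi(r_q)\partial_qU=w^2-c_qu_qw^2+w^2\ell_q$. The equality case gives

$$\mathbb E\big[(c_q-1)u_qw^2-w^2-4w\big]=\mathbb E[w^2\ell_q]\le\mathbb E\ell_q.$$

Using $4w\le c_qw^2/2+8/c_q$ and $w^2\le u_qw^2$, we obtain

$$(c_q/2-2)\,\mathbb E[u_qw^2]\le\mathbb E\ell_q+8/c_q.$$

Finally, $c_q/2-2\ge c_q/4$ and $u_qw^2=u_q-2+1/u_q\ge(u_q-2)_+$. This proves Eq. 2. $\square$

**Lemma 4** (few rows are discarded). *$\mathbb E|\mathcal B|\le44\,\sigma Q$.*

*Proof.* Let $(e,z)$ attain $\Lambda(s)$. Put $T'=\{q:z_q\ge1/4\}$ and $I=\{i:e_i\ge1/4\}$. These sets do not depend on $r$, and they satisfy

$$|T'|\le\kappa(T')\le4s,\qquad|I|\le4\Lambda(s).$$

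For $i\notin I$, the constraint of row $i$ gives $\sum_{q\notin T'}a_{iq}\le2$. If also $i\in\mathcal B$, then $R_i>2$, and since every $r_q\le1$,

$$\sum_{q\in T'}\frac{a_{iq}r_q^2}{R_i}\ge\frac{R_i^2-2}{R_i}\ge1.$$

Summing over these rows gives $|\mathcal B|\le|I|+\sigma\sum_{q\in T'}r_q^2\ell_q$. Moreover,

$$\sum_{q\in T'}(c_q+1)\le32s\sqrt{n/s}+8n\sqrt{s/n}+4s\le44\sqrt{ns}.$$

By Eq. 1, $\mathbb E|\mathcal B|\le4\Lambda(s)+44\sigma\sqrt{ns}\le44\sigma Q$. $\square$

Let $S_H$ and $G_H$ be the principal submatrices of $S$ and $G$ on the honest columns. Let $W$ be the sum of all diagonal entries of $S_H^2$, and let $W_k$ be the sum of the $k$ largest.

**Lemma 5** (honest clients are shrunk little). *$\mathbb E\sqrt{WW_k}\le14\,Q$.*

*Proof.* Admissibility gives $\sum_{q\in H}a_{iq}\le1$ for each row, so $\sum_{q\in H}\ell_q\le|\mathcal B|/(2\sigma)$. Also, $\sum_q32/c_q\le4N\sqrt{s/n}\le4Q$. Summing Eq. 2 over $H$ and applying Lemma 4,

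$$\sum_{q\in H}c_q\,\mathbb E(u_q-2)_+\le88Q+4Q=92Q.\tag{3}$$

Client $q$ accounts for $n_q$ terms of $W$ and at most $\kappa_q$ terms of $W_k$. Hence

$$W\le2n+\sum_{q\in H}n_q(u_q-2)_+,\qquad W_k\le2k+\sum_{q\in H}\kappa_q(u_q-2)_+.$$

The definition of $c_q$ gives $n_q\le\frac{c_q}8\sqrt{n/s}$ and $\kappa_q\le\frac{c_q}8\sqrt{s/n}$. From $Q\ge\sqrt{ns}$ we get $n\le Q\sqrt{n/s}$ and $k\le s\le Q\sqrt{s/n}$. Together with Eq. 3, these yield

$$\mathbb EW\le14Q\sqrt{n/s},\qquad\mathbb EW_k\le14Q\sqrt{s/n}.$$

The claim follows from the Cauchy–Schwarz inequality. $\square$

**Lemma 6** (noise). *Fix $r$ and let $E=S_HG_HS_H$. Then $\mathbb E\max_P|\operatorname{tr}(PE)|\le4\sqrt{kWW_k}$, where $P$ ranges over rank-$k$ orthogonal projections.*

*Proof.* Let $J$ index the $k$ largest diagonal entries of $S_H$. Write $E=E_1+E_2$, where $E_1$ keeps the entries whose row or column is in $J$. Then $\mathbb E\|E_1\|_F^2\le2WW_k$.

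For fixed matrices $A,A'$ and a standard Gaussian matrix $G$, the Chevet–Gordon inequality states that $\mathbb E\|AGA'\|\le\|A\|\|A'\|_F+\|A\|_F\|A'\|$ (Halko et al., 2011, Proposition 10.1). Outside $J$, the diagonal entries of $S_H^2$ are at most $W_k/k$. Hence $\mathbb E\|E_2\|\le2\sqrt{WW_k/k}$.

To conclude, use $|\operatorname{tr}(PE)|\le\sqrt k\|E_1\|_F+k\|E_2\|$ and $\sqrt2+2\le4$. $\square$

*Proof of Theorem 2.* Let $C=D_H^TD_H$, and let $P$ be optimal for $C$. We have

$$Y_H=C-\Delta+2\sigma(E+E^T),$$

where $\Delta$ is the contribution of the discarded rows to $C$. It is positive semidefinite, with trace at most $|\mathcal B|$. Since $\hat P$ is optimal for $Y_H$,

$$err=\operatorname{tr}\big((P-\hat P)C\big)\le\operatorname{tr}\big((P-\hat P)(C-Y_H)\big)\le|\mathcal B|+8\sigma\max_{P'}|\operatorname{tr}(P'E)|.$$

Lemmas 4–6 give

$$\mathbb E[err\mid s]\le44\sigma Q(s)+448\sigma\sqrt k\,Q(s)\le492\,\sigma\sqrt k\,Q(s).\tag{4}$$

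It remains to average over $s$. Let $s_0=\max(k,\kappa(T))\le n$. The point $e=0$, $z=\mathbf 1_T$ is feasible for $\Lambda(s_0)$, so $Q(s_0)=\sqrt{ns_0}$.

Let $\pi$ be the distribution of $s$. Its normalizing constant is at least $e^{-Q(s_0)}$, so $Q(s)\le Q(s_0)+\log(1/\pi(s))$. The entropy of $\pi$ is at most $\log n\le\sqrt n$. Therefore $\mathbb EQ(s)\le2\sqrt{ns_0}$, and Eq. 4 gives the theorem. $\square$

## A.3 Proof of the Lower Bound

We first show that a short vector of signs stays hidden even when it is repeated in several records.

**Lemma 7.** *Let $n\ge4$. In regime (a) or (b), there are an even integer $\nu\ge2$ and an integer $1\le b\le n/2$, with $\sigma_*/65\le\nu/\sqrt b\le\sigma_*$, for which the following holds. Let $\{D_\zeta:\zeta\in\{\pm1\}^b\}$ be matrices, any two of which are joined by at most $\nu$ neighboring steps. Let $\zeta$ be uniform and $Y=\mathcal M(D_\zeta)$. Then every measurable $f$ with values in $[-1,1]^b$ satisfies*

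$$\mathbb E\langle f(Y),\zeta\rangle\le b/4.$$

*Proof.* *Regime (a).* Take $b=1$, and let $\nu$ be the largest even integer at most $\sigma_*/3$. Since $\sigma_*\ge6$, we have $\nu\ge\max(2,\sigma_*/6)$. Letting $\alpha\downarrow1$ and applying Pinsker's inequality, neighbors have outputs within total variation distance $\sqrt{\rho/2}$. The quantity $\mathbb E[f(Y)\zeta]$ is at most the total variation distance between $\mathcal M(D_{+1})$ and $\mathcal M(D_{-1})$. This is at most $\nu\sqrt{\rho/2}\le1/4$.

*Regime (b).* Put $L=\log(1/\delta)\ge11$. Take $b=\lceil64L\rceil\le65L\le n/2$, and let $\nu$ be the largest even integer at most $L/(4\epsilon)$. Then $\nu\ge\max(2,L/(8\epsilon))$, and the bounds on $\nu/\sqrt b$ follow.

Let $Y'$ be an output on one fixed member of the family, drawn independently of $\zeta$. Iterating the DP inequality gives, for every value of $\zeta$ and every event $O$,

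$$\Pr[\mathcal M(D_\zeta)\in O]\le e^{\nu\epsilon}\big(\Pr[Y'\in O]+\delta/\epsilon\big)\le\delta^{-1/4}\big(\Pr[Y'\in O]+\sqrt\delta\big).$$

Apply this with $O=\{y:\langle f(y),\zeta\rangle>b/8\}$ and average over $\zeta$. By Hoeffding's inequality,

$$\Pr[\langle f(Y'),\zeta\rangle>b/8]\le e^{-b/128}\le\sqrt\delta.$$

Hence $\Pr[\langle f(Y),\zeta\rangle>b/8]\le2\delta^{1/4}\le1/8$. The inner product never exceeds $b$, so its expectation is at most $b/8+b/8$. $\square$

**Lemma 8** (teams). *Let $k\le n/4$. There are a power of two $g\ge1$, sets of clients $H_1,\dots,H_g$ of size at least $N-t$, and pairwise disjoint sets of columns $A_1,\dots,A_g,F$ such that:*

1. *$(k+\tau_t)/11\le kg\le k+\tau_t$;*
2. *$|A_j|=k$ for every $j$, and $|F|\ge n/2$;*
3. *the clients in $H_j$ hold all of $A_j\cup F$, and no column of $A_{j'}$ for $j'\ne j$.*

*Proof.* If $\tau_t<8k$, take $g=1$ and $H_1=[N]$. Let $A_1$ be any $k$ columns, and let $F$ be the rest.

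Otherwise, go through a set of at most $t$ clients that attains $\tau_t$. Add its clients to a team one at a time, and start a new team as soon as the $\kappa$-weight of the current one reaches $k$. Each completed team has weight in $[k,2k)$, and the leftover weight is less than $k$. The number $g_0$ of completed teams therefore satisfies $(\tau_t-k)/(2k)<g_0\le\tau_t/k$. In particular, $g_0\ge4$.

Let $g$ be the largest power of two at most $g_0/2$. Then

$$\tau_t\ge kg>kg_0/4>(\tau_t-k)/8\ge(\tau_t+k)/11.$$

Keep the $g$ teams with the fewest columns. Together they hold at most $n/2$ columns, and we let $F$ be all the other columns. Let $A_j$ be any $k$ columns of the $j$-th kept team. Let $H_j$ contain every client except the members of the other $g-1$ kept teams. $\square$

*Proof of Theorem 3.* Take $\nu,b$ from Lemma 7 and the sets from Lemma 8. Let $d$ be the largest multiple of $b$ that is at most $n/2$, so that $d\ge n/4\ge k$. Choose $d$ columns of $F$, called *payload columns*, and split them into blocks of size $b$. Let $h\in\{\pm1\}^{g\times g}$ be a Hadamard matrix, and put $\theta=1/100$.

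*Step 1: the instance.* Let $\xi_1,\dots,\xi_g\in\{\pm1\}^{k\times d}$ have independent uniform entries. A *cell* is a triple $(v,l,I)$, with $v\in[g]$, $l\in[k]$ and $I$ a payload block. The row of this cell has

- the value $h_{jv}/2$ in the $l$-th column of $A_j$, for every $j\in[g]$;
- the values $\theta\,\xi_v[l,I]/\sqrt b$ in the block $I$;
- zeros elsewhere.

For each cell, include $\nu/2$ copies of its row and $\nu/2$ copies of the negated row.

The squared column norms do not depend on $\xi$. They equal $\lambda=\nu gd/(4b)$ on each $A_j$, equal $\nu gk\theta^2/b\le\lambda$ on the payload, and vanish elsewhere. Raise all of them to $\lambda$ by adding fixed pairs of opposite rows, each row having one nonzero entry of magnitude at most $1$. The total number of rows is at most

$$\nu gkd/b+n(\lambda+2)\le\nu gn^2/b\le\sigma_*n^2(1+\tau_t/k).$$

Add zero rows to reach $m$, and call the resulting centered matrix $D$.

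On the columns of $H_j$, the row of a cell has squared norm $1/4+\theta^2\le1$. Thus $(D,H_j)$ is admissible for every $j$. Let $Y=\mathcal M(D)$, and append to $Y$ any independent coins used by the decoder.

*Step 2: the signs remain hidden.* Let $\hat\xi_v=\mathbb E[\xi_v\mid Y]$. Changing the signs of one cell changes only the payload entries of $\nu$ rows. Doing so one row at a time gives a chain of neighbors under Definition 3.

Condition on the signs of all other cells, apply Lemma 7 with $f(Y)=\hat\xi_v[l,I]$, and average. This gives

$$\mathbb E\|\hat\xi_v[l,I]\|^2=\mathbb E\langle\hat\xi_v[l,I],\xi_v[l,I]\rangle\le b/4.$$

Summing over the cells,

$$\mathbb E\sum_v\|\hat\xi_v\|_F^2\le gkd/4.\tag{5}$$

*Step 3: the PCA problem of $H_j$.* Order the columns of $H_j$ as $A_j$, then the payload, then the rest. We have

$$D_{H_j}^TD_{H_j}=\lambda\,\mathrm{Id}+\begin{pmatrix}0&\beta X_j&0\\ \beta X_j^T&\Gamma&0\\0&0&0\end{pmatrix},\qquad\beta=\frac{\nu\theta}{2\sqrt b},\qquad X_j=\sum_vh_{jv}\xi_v.$$

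For distinct columns $p,p'$ of the same payload block,

$$\Gamma[p,p']=\frac{\nu\theta^2}{b}\sum_{v,l}\xi_v[l,p]\,\xi_v[l,p'],$$

and the other entries of $\Gamma$ vanish.

For a rank-$k$ projection $P$, let $P^\circ\in\mathbb R^{k\times d}$ be its block with rows in $A_j$ and columns in the payload. Since $\|P\|_F=\sqrt k$, the variance captured by $P$ is within $\sqrt k\|\Gamma\|_F$ of $k\lambda+2\beta\langle P^\circ,X_j\rangle$.

Let $(y_l,y_l')_{l\le k}$ be the pairs of left and right singular vectors of $X_j$. The projection onto the vectors $(y_l,y_l',0)/\sqrt2$ has $2\langle P^\circ,X_j\rangle=\|X_j\|_*$. Writing $\hat P_j=\hat P(Y,H_j)$, we conclude that

$$err(D_{H_j},\hat P_j)\ge\beta\|X_j\|_*-2\beta\langle\hat P_j^\circ,X_j\rangle-2\sqrt k\|\Gamma\|_F.\tag{6}$$

*Step 4: the three terms.* Put $Z=\beta k\sqrt{gd}$.

For the first term, the entries of $X_j$ are independent and centered, with variance $g$ and fourth moment at most $3g^2$. Hence $\mathbb E\|X_j\|_F^2=kdg$, and

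$$\mathbb E\operatorname{tr}\big((X_jX_j^T)^2\big)\le kdg^2(d+k+1)\le3kd^2g^2.$$

Hölder's inequality, applied to the singular values, gives

$$\mathbb E\|X_j\|_F^2\le\big(\mathbb E\|X_j\|_*\big)^{2/3}\Big(\mathbb E\operatorname{tr}\big((X_jX_j^T)^2\big)\Big)^{1/3}.$$

Rearranging yields $\beta\,\mathbb E\|X_j\|_*\ge Z/\sqrt3$.

For the second term, $\hat P_j^\circ$ is a block of $\hat P_j-\mathrm{Id}/2$, which has spectral norm $1/2$. The block has $k$ rows, so $\|\hat P_j^\circ\|_F^2\le k/4$. Let $\Phi_v=\sum_jh_{jv}\hat P_j^\circ$, which is a function of $Y$. The orthogonality of $h$ gives

$$\sum_v\|\Phi_v\|_F^2=g\sum_j\|\hat P_j^\circ\|_F^2\le g^2k/4.$$

By Eq. 5 and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_j\langle\hat P_j^\circ,X_j\rangle=\mathbb E\sum_v\langle\Phi_v,\hat\xi_v\rangle\le\frac{g\sqrt k}{2}\cdot\frac{\sqrt{gkd}}{2}.$$

So the average over $j$ of $2\beta\,\mathbb E\langle\hat P_j^\circ,X_j\rangle$ is at most $Z/2$.

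For the third term, $\mathbb E\|\Gamma\|_F^2=d(b-1)\,gk\,(\nu\theta^2/b)^2\le\nu^2\theta^4gkd/b$. Hence $2\sqrt k\,\mathbb E\|\Gamma\|_F\le4\theta Z$.

*Step 5: conclusion.* Averaging Eq. 6 over $j$, $\xi$ and $Y$ gives

$$\frac1g\sum_j\mathbb E\,err(D_{H_j},\hat P_j)\ge\Big(\frac1{\sqrt3}-\frac12-\frac4{100}\Big)Z\ge\frac Z{30}.$$

Since $\nu/\sqrt b\ge\sigma_*/65$, $kg\ge(k+\tau_t)/11$ and $d\ge n/4$,

$$Z\ge\frac{\sigma_*}{13000\sqrt{44}}\sqrt{nk(k+\tau_t)}.$$

Some fixed $j$ and $\xi$ attain at least the average. This proves the theorem with $c_0=10^{-7}$. $\square$
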